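\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\def\PP{\mathbf P}
\def\EE{\mathbb E}
\def\R{\mathbb R}
\def\e{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\vol}{vol}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of fast convergence\\ for empirical saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic saddle point (SSP) problem is often solved by replacing the
expectation with an average over $n$ samples. For strongly convex-strongly
concave problems in dimension $d$, Pirau \cite{pirau} bounded the duality gap
of the resulting solution by $\mathcal O\big((d+\log(1/\delta))/n\big)$ with
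probability $1-\delta$, using localized empirical processes. We give a short,
self-contained proof that needs no covering numbers, no peeling and no
concentration inequality other than Markov's. The idea is to bound the
exponential of the gap by a product of $n$ affine factors. Symmetrization is an
identity for this product, and it leads directly to a counting argument of
Nguyen-Cung and Nguyen \cite{nn}, which we prove in full. The proof also removes
$d$ from the bound and removes the assumption that the two variables are weakly
coupled.
\end{abstract}

\section{Introduction}

Many problems in learning and game theory ask for an equilibrium between two
players whose payoff is known only through random observations. Matrix games
with noisy entries \cite{zhang} and AUC maximization \cite{ying} are two
examples. Both have the form
\begin{equation}\label{ssp}
  \min_{x\in\mathcal X}\max_{y\in\mathcal Y}\,
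  \big[F(x,y)=\PP F(x,y,\xi)\big].
\end{equation}
Here $\mathcal X,\mathcal Y\subset\R^d$ are convex and compact, and $\PP$
integrates $\xi$ against an unknown distribution $P$.

Given an i.i.d.\ sample $S=(\xi_1,\dots,\xi_n)$ from $P$, sample average
approximation solves the empirical saddle point (ESP) problem
\begin{equation}\label{esp}
  \min_{x\in\mathcal X}\max_{y\in\mathcal Y}\,
  \Big[\hat F(x,y)=\frac1n\sum_{i=1}^nF(x,y,\xi_i)\Big].
\end{equation}
We judge its solution by how much the players could gain in \eqref{ssp} by
switching to their best responses
$x^*(y)=\argmin_{x\in\mathcal X}F(x,y)$ and
$y^*(x)=\argmax_{y\in\mathcal Y}F(x,y)$.

\begin{definition}
The strong excess risk, or duality gap, of $z=(x,y)$ is
\[
  \Delta^s(z)=F(x,y^*(x))-F(x^*(y),y).
\]
\end{definition}

\noindent\textbf{Notation.} We write $\mathcal Z=\mathcal X\times\mathcal Y$.
The two variables carry arbitrary norms $\|\cdot\|_x$ and $\|\cdot\|_y$, with
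duals $\|\cdot\|_{*x}$ and $\|\cdot\|_{*y}$. The operator $\PP$ acts only on
$\xi$, with the sample held fixed, while $\EE$ averages over all the randomness.

\medskip
\noindent\textbf{Contributions.} We give an elementary proof of the main theorem
of \cite{pirau}. It has two ingredients: a deterministic lemma, obtained by
comparing a strongly concave function with its maximum, and a probabilistic
lemma, obtained by adding the volumes of $2^n$ boxes in a cube. The resulting
bound has an explicit constant, does not depend on $d$, and allows any strength
of coupling between $x$ and $y$. Up to an absolute factor, it depends on the
parameters of the problem in the same way as the expectation bound of
\cite{zhang}. Table~\ref{table} compares the rates.

\begin{table}[ht]
\centering
\caption{Strong excess risk of the ESP solution for strongly convex-strongly
concave problems. Lipschitz and strong convexity constants are suppressed.}
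\label{table}
\medskip
\begin{tabular}{llll}
\toprule
Reference & Method & Guarantee & Rate\\
\midrule
\cite{zhang} & Stability & In expectation & $1/n$\\
\cite{liliu} & Stability, moment inequalities & High probability
  & $\log n\,\log(1/\delta)/n$\\
\cite{pirau} & Localization, under \eqref{weak} & High probability
  & $(d+\log(1/\delta))/n$\\
This work & Stability, volume count & High probability & $\log(2/\delta)/n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

The proof in \cite{pirau} extends the local norms analysis of Puchkin and
Zhivotovskiy \cite{puchkin} to saddle points. It passes to an offset Rademacher
process, recenters the offset at the population saddle point, and cuts the
domain into dyadic shells. Each shell is then handled by a covering argument and
an exponential moment bound taken from \cite{puchkin}.

The other approach is through uniform stability \cite{be,shalev}. Zhang, Hong,
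Wang and Zhang \cite{zhang} showed that the ESP solution is stable and that the
best responses are Lipschitz, and deduced the rate $1/n$ in expectation.
Klochkov and Zhivotovskiy \cite{kz} obtained fast high-probability rates for
minimization by combining a Bernstein condition with the moment inequality of
\cite{bkz}. Li and Liu \cite{liliu} obtained such rates for minimax problems.
These high-probability bounds lose a factor $\log n$, so they do not imply the
theorem of \cite{pirau}.

Nguyen-Cung and Nguyen recently removed this factor from the moment inequality
\cite{nn} and from the excess risk of strongly convex minimization \cite{nn2}.
The first of these papers is the closest to ours in method. One can expect its
inequality, inserted into the arguments of \cite{kz,liliu}, to give our rate as
well. We show that a variant of a single step of that long chain,
\cite[Lemma~3]{nn}, is enough.

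\section{Assumptions and main result}

The following conditions are imposed for almost every $\xi$. After discarding a
null set, we may suppose that they hold for every $\xi$.

\begin{assumption}\label{scsc}
For all $(x,y)\in\mathcal Z$, the function $F(\cdot,y,\xi)$ is
$\sigma_x$-strongly convex for $\|\cdot\|_x$, and $F(x,\cdot,\xi)$ is
$\sigma_y$-strongly concave for $\|\cdot\|_y$, where $\sigma_x,\sigma_y>0$.
\end{assumption}

As usual, $\phi$ is $\sigma$-strongly concave for a norm $\|\cdot\|$, and
$-\phi$ is $\sigma$-strongly convex, if
\[
  \phi(\alpha w+(1-\alpha)w')\ge\alpha\phi(w)+(1-\alpha)\phi(w')
  +\tfrac{\sigma}{2}\alpha(1-\alpha)\|w-w'\|^2,\qquad \alpha\in[0,1].
\]

\begin{assumption}\label{lip}
For all $(x,y)\in\mathcal Z$, the function $F(\cdot,y,\xi)$ is $L_x$-Lipschitz
for $\|\cdot\|_x$, and $F(x,\cdot,\xi)$ is $L_y$-Lipschitz for $\|\cdot\|_y$.
\end{assumption}

\begin{assumption}\label{lipgrad}
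For all $x,x'\in\mathcal X$ and $y,y'\in\mathcal Y$,
\begin{align*}
  \|\nabla_xF(x,y,\xi)-\nabla_xF(x,y',\xi)\|_{*x}&\le L_{x,y}\|y-y'\|_y,\\
  \|\nabla_yF(x,y,\xi)-\nabla_yF(x',y,\xi)\|_{*y}&\le L_{x,y}\|x-x'\|_x.
\end{align*}
\end{assumption}

These are Assumptions 1--3 of \cite{pirau}, with evident misprints in the
subscripts corrected. Under them, the solution of \eqref{esp} is the unique
saddle point of $\hat F$, which we denote by $\hat z_S=(\hat x,\hat y)$. Put
\[
  L=\sqrt{\frac{L_x^2}{\sigma_x}+\frac{L_y^2}{\sigma_y}},\qquad
  \kappa=\frac{L_{x,y}}{\sqrt{\sigma_x\sigma_y}},\qquad
  B=2(1+\kappa)L^2.
\]

\begin{theorem}\label{main}
Let Assumptions \ref{scsc}, \ref{lip} and \ref{lipgrad} hold, and let $n\ge1$
and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{bound}
  F(\hat x,y^*(\hat x))-F(x^*(\hat y),\hat y)
  \le 50\,(1+\kappa)L^2\,\frac{\log(2/\delta)}{n}.
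\end{equation}
\end{theorem}

\begin{remark}
Since $\log(2/\delta)\le d+\log(1/\delta)$, and the constant depends only on
$L_x,L_y,L_{x,y},\sigma_x,\sigma_y$, this contains \cite[Theorem~1]{pirau}. That
theorem also assumes
\begin{equation}\label{weak}
  L_{x,y}\le\min(\sigma_x,\sigma_y).
\end{equation}
We do not need \eqref{weak}. When it holds, $\kappa\le1$ and the constant in
\eqref{bound} is at most $100L^2$.
\end{remark}

\section{Examples}

We return to the two examples of \cite{pirau} to show what is gained by dropping
\eqref{weak}.

\subsection{Matrix games}

Let $A_\xi$ be a random $d\times d$ matrix with entries in $[-1,1]$. Fix
$M>\log d$ and $\lambda>0$. Both players choose probability vectors with all
coordinates at least $e^{-M}$, and
\[
  F(x,y,\xi)=x^TA_\xi y+\lambda\sum_ix_i\log x_i-\lambda\sum_jy_j\log y_j.
\]
For the $\ell_1$ norms we may take $\sigma_x=\sigma_y=\lambda$,
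$L_x=L_y=1+\lambda(M+1)$ and $L_{x,y}=1$. With probability at least $1-\delta$,
the gap in this regularized game therefore satisfies
\[
  \Delta^s(\hat z_S)\le
  \frac{100(1+\lambda)\big(1+\lambda(M+1)\big)^2}{\lambda^2}\cdot
  \frac{\log(2/\delta)}{n}.
\]
This holds for every $\lambda>0$, whereas \eqref{weak} asks for $\lambda\ge1$.

\subsection{AUC maximization}

Let $\xi=(v,l)$ consist of a feature vector with $\|v\|_2\le1$ and a label
$l=\pm1$, which is positive with probability $p\in(0,1)$. Put
$c_+=(1-p)I[l=1]$ and $c_-=pI[l=-1]$. For $x=(w,a,b)$ with $\|x\|_2\le r$, and
for $y\in[-r,r]$, a regularized form of the objective of \cite{ying} is
\[
  c_+(w^Tv-a)^2+c_-(w^Tv-b)^2+2(1+y)(c_--c_+)w^Tv-p(1-p)y^2+\beta\|x\|_2^2 .
\]
For the Euclidean norms we may take $\sigma_x=2\beta$, $\sigma_y=2p(1-p)$,
$L_x=2+(6+2\beta)r$, $L_y=3r$ and $L_{x,y}=2$. These constants never satisfy
\eqref{weak}, because $\sigma_y\le1/2$. Theorem~\ref{main} applies for every
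$\beta>0$.

\section{Proof}

As in \cite{pirau}, we write the gap as the mean of a loss:
\[
  g(z,\xi)=F(x,y^*(x),\xi)-F(x^*(y),y,\xi),\qquad \PP g(z,\xi)=\Delta^s(z).
\]
From here the argument departs from earlier ones in two ways.
\begin{enumerate}
\item Unlike \cite{pirau}, we evaluate $g$ only at the ESP solution and never
take a supremum over $z$. There is then nothing to cover or to localize.
\item In \cite{nn}, a bound for a product on the discrete cube is first turned
into a moment bound for a sum, and only then transferred to general samples.
This takes a double centering, a correction term, and the Poincar\'e and
McDiarmid inequalities. To reach a fast rate as in \cite{kz}, one needs
Bernstein's inequality as well. We keep the product until the last line. The
transfer then becomes an identity, and the logarithm of the product supplies the
variance term, so none of these steps is needed.
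\end{enumerate}

The first lemma collects all that we use about saddle points. Part (a) is a
pointwise Bernstein condition, and part (c) is the stability argument of
\cite{zhang}.

\begin{lemma}\label{det}
Under Assumptions \ref{scsc}, \ref{lip} and \ref{lipgrad}, the following hold
for all $z$, $\xi$ and $S$.
\begin{enumerate}
\item[(a)] $g(z,\xi)^2\le B\Delta^s(z)\le B^2$.
\item[(b)] $\sum_{i=1}^n g(\hat z_S,\xi_i)\le0$.
\item[(c)] $|g(\hat z_S,\xi)-g(\hat z_{S'},\xi)|\le Bk/n$ whenever $S$ and $S'$
differ in at most $k$ positions.
\end{enumerate}
\end{lemma}

The second lemma concerns a product whose mean would be exactly $1$ if $h$ did
not depend on the sample. It says that a stable dependence costs at most a
factor $2$.

\begin{lemma}\label{prod}
Let $h(S,\xi)$ be measurable with $|h|\le1/20$. Suppose that
$|h(S,\xi)-h(S',\xi)|\le k/(20n)$ for all $\xi$ whenever $S$ and $S'$ differ in
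at most $k$ positions. Then
\begin{equation}\label{prodbound}
  \EE\prod_{i=1}^n\big(1+\PP h(S,\xi)-h(S,\xi_i)\big)\le2 .
\end{equation}
\end{lemma}

The left side is a linear analogue of the Shtarkov-type integrals that
Gr\"unwald and Mehta \cite{gm} use to bound excess risk. The lemmas are proved
in Appendices \ref{appA} and \ref{appB}.

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $B>0$, since otherwise $g=0$. Write $\Delta=\Delta^s(\hat z_S)$.
By parts (a) and (c) of Lemma~\ref{det}, we can apply Lemma~\ref{prod} to
$h(S,\xi)=g(\hat z_S,\xi)/(20B)$. This gives
\[
  \EE\prod_{i=1}^n(1+u_i)\le2,\qquad\text{where}\quad
  u_i=\frac{\Delta-g(\hat z_S,\xi_i)}{20B}.
\]
By (a), both $\Delta$ and $|g(\hat z_S,\xi_i)|$ lie in $[0,\sqrt{B\Delta}\,]$,
so $u_i^2\le\Delta/(100B)\le1/100$. By (b), $\sum_iu_i\ge n\Delta/(20B)$. Since
$\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
\[
  \log\prod_{i=1}^n(1+u_i)\ge\frac{n\Delta}{20B}-\frac{n\Delta}{100B}
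  =\frac{n\Delta}{25B}.
\]
Hence $\EE\exp\big(n\Delta/(25B)\big)\le2$. By Markov's inequality,
$\Delta\le25B\log(2/\delta)/n$ with probability at least $1-\delta$, which is
\eqref{bound}.
\end{proof}

\section{Conclusion}

The fast rate for the ESP solution follows from its stability and one product
inequality. The argument removes the dimension from the bound of \cite{pirau}
and answers the question, raised there, of relaxing \eqref{weak}. It relies on
strong convexity for stability, so it does not address the exp-concave case,
which is also posed in \cite{pirau}. We do not know whether the factor
$1+\kappa$ is necessary in a dimension-free bound.

\appendix

\section{Proof of Lemma \ref{det}}\label{appA}

\begin{proof}
Use the norm $\|(x,y)\|=(\sigma_x\|x\|_x^2+\sigma_y\|y\|_y^2)^{1/2}$. For
$z=(x,y)$ and $w=(u,v)$ in $\mathcal Z$, put
\[
  H(z,w,\xi)=F(x,v,\xi)-F(u,y,\xi).
\]
This function is antisymmetric in $(z,w)$, so it vanishes at $w=z$. By
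Assumption~\ref{scsc} it is $1$-strongly concave in $w$. By
Assumption~\ref{lip} and the Cauchy--Schwarz inequality it is $L$-Lipschitz in
each of $z$ and $w$. In particular,
\begin{equation}\label{small}
  |H(z,w,\xi)|\le L\|z-w\|.
\end{equation}
Its mean $H(z,w)$ and its average $H_S(z,w)$ over a sample $S$ inherit these
properties. The point $Tz=(x^*(y),y^*(x))$ maximizes $H(z,\cdot)$, and
$g(z,\xi)=H(z,Tz,\xi)$.

If a $1$-strongly concave function $\phi$ on $\mathcal Z$ is maximal at $w'$,
then
\begin{equation}\label{growth}
  \phi(w')-\phi(w)\ge\tfrac12\|w-w'\|^2\qquad\text{for all }w\in\mathcal Z.
\end{equation}
To see this, bound the left side in the definition of strong concavity by
$\phi(w')$, rearrange, divide by $\alpha$ and let $\alpha\to0$.

\smallskip
(a) Applying \eqref{growth} to $H(z,\cdot)$ gives
$\Delta^s(z)\ge\frac12\|z-Tz\|^2$. So by \eqref{small},
\[
  g(z,\xi)^2\le L^2\|z-Tz\|^2\le B\Delta^s(z).
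\]
It follows that $\Delta^s(z)=\PP g(z,\xi)\le\sqrt{B\Delta^s(z)}$, that is,
$\Delta^s(z)\le B$.

\smallskip
(b) The saddle point $\hat z_S$ maximizes $H_S(\hat z_S,\cdot)$, with value $0$.
By \eqref{growth},
\begin{equation}\label{emp}
  H_S(\hat z_S,w)\le-\tfrac12\|w-\hat z_S\|^2\qquad\text{for all }w\in\mathcal Z.
\end{equation}
Taking $w=T\hat z_S$ proves (b).

\smallskip
(c) Let $z=(x,y)=\hat z_S$ and $z'=(x',y')=\hat z_{S'}$. Add \eqref{emp} for $S$
at $w=z'$ to \eqref{emp} for $S'$ at $w=z$, and use antisymmetry:
\begin{equation}\label{stab}
  \|z-z'\|^2\le H_{S'}(z,z')-H_S(z,z')\le\frac{2k}{n}L\|z-z'\|.
\end{equation}
The last step holds because all but $k$ terms of each average cancel, and the
others obey \eqref{small}. Thus $\|z-z'\|\le2Lk/n$.

Next consider $D=H(z,\cdot)-H(z',\cdot)$, that is,
\[
  D(u,v)=\PP\big[F(x,v,\xi)-F(x',v,\xi)\big]-\PP\big[F(u,y,\xi)-F(u,y',\xi)\big].
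\]
By Assumption~\ref{lipgrad} and the mean value theorem for each $\xi$, it is
$L_{x,y}\|y-y'\|_y$-Lipschitz in $u$ and $L_{x,y}\|x-x'\|_x$-Lipschitz in $v$. By
Cauchy--Schwarz it is therefore $\kappa\|z-z'\|$-Lipschitz for $\|\cdot\|$. Add
\eqref{growth} for $H(z,\cdot)$ at $w=Tz'$ to \eqref{growth} for $H(z',\cdot)$ at
$w=Tz$:
\[
  \|Tz-Tz'\|^2\le D(Tz)-D(Tz')\le\kappa\|z-z'\|\,\|Tz-Tz'\|.
\]
Thus $\|Tz-Tz'\|\le\kappa\|z-z'\|$, and
\[
  |g(z,\xi)-g(z',\xi)|\le L\|z-z'\|+L\|Tz-Tz'\|
  \le(1+\kappa)L\cdot\frac{2Lk}{n}=\frac{Bk}{n}.\qedhere
\]
\end{proof}

The same estimates show that $g(\hat z_S,\xi)$ is measurable. Indeed, the first
inequality in \eqref{stab} makes $\hat z_S$ a continuous function of $\hat F$ in
the supremum norm. The bound on $\|Tz-Tz'\|$ is valid for all $z,z'$, so $g$ is
continuous in $z$.

\section{Proof of Lemma \ref{prod}}\label{appB}

The boxes below and the estimate of their overlaps are due to Nguyen-Cung and
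Nguyen \cite[proof of Lemma~3]{nn}. There, a box appears as the event that a
vertex of the discrete cube is fixed by a random map. Their statement requires
that $a_i$ not depend on $\e_i$. This need not hold here, and the argument does
not use it.

\begin{proof}
Draw $2n$ independent points $\xi_1^{+},\xi_1^{-},\dots,\xi_n^{+},\xi_n^{-}$
from $P$. For $\e\in\{\pm1\}^n$, put
\[
  S^\e=(\xi_1^{\e_1},\dots,\xi_n^{\e_n}),\qquad
  a_i(\e)=h(S^\e,\xi_i^{-})-h(S^\e,\xi_i^{+}).
\]
Then $\e_ia_i(\e)=h(S^\e,\xi_i^{-\e_i})-h(S^\e,\xi_i^{\e_i})$. For each fixed
$\e$, the unused points $\xi_i^{-\e_i}$ are independent of one another and of
$S^\e$. Therefore
\[
  \EE\Big[\prod_{i=1}^n\big(1+\e_ia_i(\e)\big)\Bigm|S^\e\Big]
  =\prod_{i=1}^n\big(1+\PP h(S^\e,\xi)-h(S^\e,\xi_i^{\e_i})\big).
\]
Since $S^\e$ has the law of $S$, the mean of this expression is the left side of
\eqref{prodbound}, whatever $\e$ is. So it suffices to show that, for every value
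of the $2n$ points,
\begin{equation}\label{cube}
  \sum_{\e\in\{\pm1\}^n}\ \prod_{i=1}^n\big(1+\e_ia_i(\e)\big)\le2\cdot2^n .
\end{equation}

Let $Q_\e\subset[-1,1]^n$ be the box whose $i$-th side is $[-1,a_i(\e)]$ if
$\e_i=1$, and $[a_i(\e),1]$ if $\e_i=-1$. As $|a_i(\e)|\le1/10$, this side has
length $1+\e_ia_i(\e)\ge9/10$. The left side of \eqref{cube} is
$\sum_\e\vol Q_\e$.

Suppose that $\e$ and $\e'$ differ in exactly $k\ge1$ coordinates. In each such
coordinate $i$, the sides of $Q_\e$ and $Q_{\e'}$ start from opposite ends of
$[-1,1]$. Their overlap thus has length at most
$|a_i(\e)-a_i(\e')|\le k/(10n)$, which is at most a fraction $k/(9n)$ of the side
of $Q_\e$. Using $\binom nk\le(en/k)^k$, we obtain
\[
  \sum_{\e'\ne\e}\frac{\vol(Q_\e\cap Q_{\e'})}{\vol Q_\e}
  \le\sum_{k=1}^n\binom nk\Big(\frac{k}{9n}\Big)^k
  \le\sum_{k\ge1}\Big(\frac e9\Big)^k\le\frac12 .
\]
So at least half of the volume of each box lies in no other box. These parts are
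disjoint subsets of $[-1,1]^n$. Hence $\frac12\sum_\e\vol Q_\e\le2^n$, which is
\eqref{cube}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{pirau}
Pirau, V.: Fast convergence of sample-average approximation for saddle-point
problems. arXiv:2312.07998 (2023)

\bibitem{nn}
Nguyen-Cung, T., Nguyen, B.T.: Logarithmic-free moment and generalization bounds
for uniformly stable algorithms. arXiv:2608.09870 (2026)

\bibitem{zhang}
Zhang, J., Hong, M., Wang, M., Zhang, S.: Generalization bounds for stochastic
saddle point problems. In: International Conference on Artificial Intelligence
and Statistics, pp.~568--576 (2021)

\bibitem{ying}
Ying, Y., Wen, L., Lyu, S.: Stochastic online AUC maximization. Advances in
Neural Information Processing Systems \textbf{29} (2016)

\bibitem{liliu}
Li, S., Liu, Y.: High probability generalization bounds with fast rates for
minimax problems. In: International Conference on Learning Representations
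(2022)

\bibitem{puchkin}
Puchkin, N., Zhivotovskiy, N.: Exploring local norms in exp-concave statistical
learning. arXiv:2302.10726 (2023)

\bibitem{be}
Bousquet, O., Elisseeff, A.: Stability and generalization. Journal of Machine
Learning Research \textbf{2}, 499--526 (2002)

\bibitem{shalev}
Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Learnability,
stability and uniform convergence. Journal of Machine Learning Research
\textbf{11}, 2635--2670 (2010)

\bibitem{kz}
Klochkov, Y., Zhivotovskiy, N.: Stability and deviation optimal risk bounds with
convergence rate $O(1/n)$. Advances in Neural Information Processing Systems
\textbf{34} (2021)

\bibitem{bkz}
Bousquet, O., Klochkov, Y., Zhivotovskiy, N.: Sharper bounds for uniformly
stable algorithms. In: Conference on Learning Theory (2020)

\bibitem{nn2}
Nguyen-Cung, T., Nguyen, B.T.: Algorithmic stability I: Concentration in Hilbert
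space. arXiv:2611.39677 (2026)

\bibitem{gm}
Gr\"unwald, P.D., Mehta, N.A.: A tight excess risk bound via a unified
PAC-Bayesian--Rademacher--Shtarkov--MDL complexity. arXiv:1710.07732 (2017)

\end{thebibliography}

\end{document}
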